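\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\UCB}{\operatorname{UCB}}
\newcommand{\bx}{\mathbf x}
\newcommand{\bc}{\mathbf c}
\newcommand{\bz}{\mathbf z}
\newcommand{\bX}{\mathbf X}
\newcommand{\bC}{\mathbf C}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bD}{\boldsymbol\Delta}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Regret Bounds for\\ Contextual Causal Bayesian Optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the worst-case and instance-dependent regret bounds of Arsenyan, Grosnit, Bou-Ammar and Dalalyan for contextual causal Bayesian optimisation. It rests on one lemma: the index of an arm is at least the best value of that arm and, up to an explicit error, at most the average value of the policies already played on it. An arm is therefore selected again only if its own accumulated regret is small, and both bounds follow. We neither discretise the actions nor split the regret into arm-selection, action-selection and stochastic parts. We also determine, up to a logarithmic factor, how the constant in the instance-dependent bound has to grow with the number of arms.
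\end{abstract}

\section{Introduction}

Contextual causal Bayesian optimisation \citep{source} looks for an intervention policy that maximises the mean of a target variable in a system with a known causal graph. The agent has to learn two things at once: a policy scope, which says what to control and what to observe, and a policy within that scope. The algorithm CoCa-BO runs one Gaussian process (GP) optimiser per scope and chooses between scopes by means of an index. Theorem~1 of \citet{source} gives two high-probability bounds on its regret.

The original proof treats the two learning problems separately. Four lemmas build confidence bounds on a sequence of nets, compare the index with an empirical optimum, compare the latter with its mean, and count the plays of suboptimal scopes. The regret is then split into three terms, and each term is estimated twice, once for each bound. We show that this separation is unnecessary, because the index can be compared directly with the rewards that appear in the definition of the regret.

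Our contributions are as follows.
\begin{itemize}\itemsep=0pt
\item We derive both bounds from a single two-sided estimate of the index (Lemma~\ref{lem:index}). One chain of inequalities, displayed in \eqref{eq:chain}, replaces the counting lemma, the decomposition and its six estimates.
\item We replace the nets by a Gaussian tail bound at one uniformly random action.
\item We show that the constant of the instance-dependent bound has to depend on the number of arms, and we give a form of the bound in which it does not. This remark is not needed for the proof.
\end{itemize}

\noindent\textbf{Notation} We follow \citet{source} where possible. We write $\mathbb N^*=\{1,2,\ldots\}$ and $[m]=\{1,\ldots,m\}$, and use $\wedge$ and $\vee$ for minimum and maximum. Vectors are in bold.

\section{Background}

The theorem concerns the following model, called multi-function Bayesian optimisation. Its arms stand for the possibly-optimal policy scopes; the causal graph plays no further role.

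\paragraph{Preliminaries}
Arm $i\in[m]$ has an action set $\mathfrak X_{\bX(i)}$, a context set $\mathfrak X_{\bC(i)}$, a context distribution $P_i$ and a random function $f_i:\mathfrak X_{\bX(i)}\times\mathfrak X_{\bC(i)}\to\mathbb R$. In round $t$, knowing the history $\mathcal D^{t-1}$, the agent picks an arm $i_t$, sees a fresh context $\bC_t\sim P_{i_t}$ and picks an action $\bX_t$. It then receives $f_{i_t}(\bX_t,\bC_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$.

\paragraph{Regret}
Put $f_i^*(\bc)=\max_{\bx}f_i(\bx,\bc)$, $\mu_i=\int f_i^*\,\mathrm dP_i$ and $\mu^*=\max_i\mu_i$. The gaps $\Delta_i=\mu^*-\mu_i$ form the vector $\bD$, and $I^*=\{i:\Delta_i=0\}$. With $\boldsymbol f=(f_1,\ldots,f_m)$, the regret is
\[
R_T=\sum_{t=1}^T\big\{\mu^*-\mathbb E[f_{i_t}(\bX_t,\bC_t)\mid\boldsymbol f,\mathcal D^{t-1}]\big\}.
\]

\section{The algorithm}

In this section, we recall UCB-BO, the form of CoCa-BO to which the theorem applies \citep[Algorithm~2]{source}. It has deterministic parameters $\beta_i(n)$ and $\rho_i(n)$. Ties are broken by fixed measurable rules.

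\paragraph{Action selection}
Suppose arm $i$ has been played $n$ times, at the action--context pairs $\bZ_{i,1},\ldots,\bZ_{i,n}$, with vector of rewards $\mathbf y$. Let $\boldsymbol K$ be the Gram matrix of these points for the prior kernel $k_i$, and let $\boldsymbol k(\bz)=(k_i(\bz,\bZ_{i,\ell}))_{\ell\le n}$. The posterior mean and variance are
\begin{equation}\label{eq:post}
\hat f_{i,n}(\bz)=\boldsymbol k(\bz)^\intercal(\boldsymbol K+\sigma^2\mathbf I)^{-1}\mathbf y,\qquad
\sigma_{i,n}^2(\bz)=k_i(\bz,\bz)-\boldsymbol k(\bz)^\intercal(\boldsymbol K+\sigma^2\mathbf I)^{-1}\boldsymbol k(\bz).
\end{equation}
Set $\UCB_{i,n}=\hat f_{i,n-1}+\sqrt{\beta_i(n)}\,\sigma_{i,n-1}$, and let $\pi_{i,n}(\bc)$ maximise $\UCB_{i,n}(\cdot,\bc)$. At the $n$-th play of arm $i$, with context $\bC_{i,n}$, the agent queries $\bZ_{i,n}=(\pi_{i,n}(\bC_{i,n}),\bC_{i,n})$ and records
\[
U_{i,n}=\UCB_{i,n}(\bZ_{i,n})=\max_{\bx}\UCB_{i,n}(\bx,\bC_{i,n}).
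\]

\paragraph{Arm selection}
After $n\ge1$ plays, the \emph{index} of arm $i$ is
\[
B_i(n)=\frac1n\sum_{\ell=1}^nU_{i,\ell}+\frac{\rho_i(n)}{\sqrt n}.
\]
The agent takes $i_t=t$ for $t\le m$, and afterwards an arm whose current index is largest.

\section{Regret Bound for CoCa-BO}

We work under the two assumptions of \citet{source}.

\begin{assumption}[Domains]\label{ass:1}
The sets $\mathfrak X_{\bX(i)}\subset[0,r_i]^{d_i}$ and $\mathfrak X_{\bC(i)}\subset[0,r_i']^{d_i'}$ are convex and compact, where $r_i,r_i'>0$ and $\bar d_i:=d_i\vee d_i'\ge1$.
\end{assumption}

\begin{assumption}[Priors]\label{ass:2}
The $f_i$ are independent centred GPs whose kernels satisfy $k_i(\bz,\bz)\le\kappa_i$, with $\kappa_i>0$. For some $\varphi,\psi>0$, all $i\in[m]$ and all $\eta\in(0,1)$,
\[
\mathbb P\Big(\sup_{\bz}\|\nabla f_i(\bz)\|_\infty\le\varphi\sqrt{\log(\bar d_i\psi/\eta)}\Big)\ge1-\eta.
\]
\end{assumption}

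The maximum information gain $\gamma_i(n)$ is the supremum of $\frac12\log\det(\mathbf I+\sigma^{-2}\boldsymbol K)$ over the Gram matrices $\boldsymbol K$ of $k_i$ at $n$ points, with $\gamma_i(0)=0$.\footnote{Points may be repeated. The kernel is continuous and the domain is convex, so this does not affect the supremum unless the domain is a single point.} We set
\[
\beta_T=\max_{i,\,n\le T}\beta_i(n),\quad
\rho_T=\max_{i,\,n\le T}\rho_i(n),\quad
\gamma_T=\max_i\gamma_i(T),\quad
\bar\gamma_T=\max_{n_1+\dots+n_m=T}\frac1m\sum_{i=1}^m\gamma_i(n_i),
\]
as well as $r=\max_i(r_i\vee r_i')$, $\kappa=\max_i\kappa_i$ and $\mathsf C=8\kappa/\log(1+\sigma^{-2}\kappa)$.

\begin{theorem}\label{th:1}
Under Assumptions \ref{ass:1} and \ref{ass:2}, there are constants $\mathsf A_1,\mathsf A_2,\mathsf A_3$, determined by $\sigma,\varphi,\psi$ and $(\kappa_i,r_i,r_i')_{i\in[m]}$, with the following property. If $\delta\in(0,1/2)$ and
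\begin{equation}\label{eq:par}
\beta_i(n)\wedge\rho_i(n)\ge\mathsf A_1\bar d_i\log(\mathsf A_1m\bar d_in/\delta)\qquad\text{for all }i\in[m],\ n\in\mathbb N^*,
\end{equation}
then, with probability at least $1-2\delta$, UCB-BO satisfies for all $T\in\mathbb N^*$
\begin{align}
R_T&\le\mathsf A_2\sqrt{mT}\big(\sqrt{\beta_T\bar\gamma_T}+\rho_T\big)+\|\bD\|_1,\label{eq:worst}\\
R_T&\le\mathsf A_3\Big\{\sqrt{|I^*|T}\big(\sqrt{\beta_T\bar\gamma_T}+\rho_T\big)+(\beta_T\gamma_T+\rho_T^2)\sum_{i\notin I^*}\frac1{\Delta_i}+m\big(\sqrt{\beta_1}+\rho_T\big)\Big\}+\|\bD\|_1.\label{eq:inst}
\end{align}
One may take $\mathsf A_1=6\vee6r\varphi\vee\psi$, $\mathsf A_2=3\vee\sqrt{\mathsf C}$ and $\mathsf A_3=(\mathsf C+4)\sqrt m$. On the same event, \eqref{eq:inst} also holds with $\mathsf A_3=\mathsf C+4$ if $\bar\gamma_T$ is replaced by $\gamma_T$.
\end{theorem}

Without its last two sentences, this is Theorem~1 of \citet{source}. The complete proof is in Appendix~\ref{app:main}, and its idea is the following. The index of an optimal arm never falls below $\mu^*$, so any arm chosen by the index rule has index at least $\mu^*$. After $n$ plays, that index exceeds the arm's average context-averaged reward by at most $c/\sqrt n$, with $c$ of order $\sqrt{\beta_T\gamma_i(n)}+\rho_T$. Those $n$ plays have therefore cost at most $c\sqrt n$ in total. They have also cost at least $n\Delta_i$, which forces $c\sqrt n\le c^2/\Delta_i$.

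The factor $\sqrt m$ in $\mathsf A_3$ calls for a comment. The statement permits it, since the constants may depend on a list of length $m$. It also cannot be removed: Appendix~\ref{app:add} shows that \eqref{eq:inst} requires $\mathsf A_3\gtrsim\sqrt{m/\log m}$, even when $\mathsf A_1$ and all the constants in the assumptions stay fixed. \citet{source} do give a value of $\mathsf A_3$ that is free of $m$, but the last display in the proof of their Proposition~1 involves $\gamma_T$ where the statement has $\bar\gamma_T$. If constants free of $m$ are wanted, the last sentence of Theorem~\ref{th:1} is the bound that their argument supports. We prove both forms.

\section{Related Work}

The closest work is the original proof of \citet{source}, and we know of no other proof of the theorem. We share with it three standard tools: the Gaussian tail bound, the Azuma--Hoeffding inequality, and the bound of \citet{srinivas} on the sum of posterior variances. Their Lemmas~2 and~3 compare the running average of the UCB values with $\mu_i$ from both sides. In contrast, our upper estimate is in terms of the policies actually played, which is why no further analysis of the actions is needed. We use none of their lemmas, and we do not need $\beta_i$ or $\rho_i$ to be monotone.

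Within one arm, the algorithm is the contextual GP-UCB of \citet{krause}. Its optimism is usually proved by a union bound over increasingly fine grids \citep{srinivas}. \citet{zheng} instead controls the supremum of the standardised posterior error, for squared exponential and Mat\'ern kernels. We shrink the action set towards the maximiser and compare volumes. This device is borrowed from the analysis of universal portfolios by \citet{blum}.

Comparing the index of the selected arm with that of an optimal arm is the classical UCB argument \citep{auer}. \citet{arora} and \citet{cutkosky} apply it to arms that are themselves bandit algorithms, and obtain worst-case and gap-dependent bounds. Bounding a learner's regret through the last round in which it passed a test also appears in regret balancing \citep{pacchiano}. Our Proposition~\ref{prop:reg} is in the spirit of these works. Their master algorithms use observed rewards and prescribed regret bounds, so their theorems do not cover UCB-BO.

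\section{Conclusion}

Both regret bounds for CoCa-BO express one fact: an arm can be selected again only while its accumulated regret is small. Establishing it takes a two-sided estimate of the index, proved for one arm at a time. The same argument gives a family of bounds interpolating between the two (Proposition~\ref{prop:reg}).

\appendix

\section{Main theoretical results}\label{app:main}

\subsection{Description of the setting and the tools}

As usual \citep[Section~4.6]{ls}, we draw in advance an independent context and noise variable for each pair (arm, play number). This does not change the joint law of $\boldsymbol f$ and the history. It defines $\pi_{i,n}$, $\bZ_{i,n}$, $U_{i,n}$ and $B_i(n)$ for every $n$, whichever arms are selected. The value of the $n$-th policy of arm $i$ is
\[
v_{i,n}=\int f_i(\pi_{i,n}(\bc),\bc)\,P_i(\mathrm d\bc).
\]
The arm and the policy of round $t$ are determined by $\mathcal D^{t-1}$. Hence, if arm $i$ is played $n_i$ times in the first $T$ rounds,
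\begin{equation}\label{eq:reg}
R_T=\sum_{i=1}^m\sum_{\ell=1}^{n_i}(\mu^*-v_{i,\ell}).
\end{equation}
We use three standard facts.

\paragraph{(G) Gaussian tail}
Given the first $n-1$ plays of arm $i$ and the context $\bC_{i,n}$, the variable $f_i(\bz)$ has law $\mathcal N(\hat f_{i,n-1}(\bz),\sigma_{i,n-1}^2(\bz))$. Let $\bZ$ be a function of these data and of independent randomness. Then each of the two events $\pm(f_i-\hat f_{i,n-1})(\bZ)>\sqrt{\beta_i(n)}\,\sigma_{i,n-1}(\bZ)$ has probability at most $e^{-\beta_i(n)/2}$.

\paragraph{(H) Azuma--Hoeffding inequality}
Let $\zeta_1,\ldots,\zeta_n$ be adapted to a filtration $(\mathcal F_\ell)$, with values in a fixed interval of length at most $W$, and let $\lambda>0$. Each of the two sums $\pm\sum_{\ell\le n}(\zeta_\ell-\mathbb E[\zeta_\ell\mid\mathcal F_{\ell-1}])$ exceeds $W\sqrt{n\lambda}$ with probability at most $e^{-2\lambda}$ \citep[Lemma~A.7]{cbl}.

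\paragraph{(I) Information gain}
With $s_\ell=\sigma_{i,\ell-1}(\bZ_{i,\ell})$, we have $4\sum_{\ell\le n}s_\ell^2\le\mathsf C\gamma_i(n)$ \citep[Lemmas~5.3 and~5.4]{srinivas}. Indeed, by \eqref{eq:post} and the Schur complement formula, adding the $\ell$-th point multiplies $\det(\mathbf I+\sigma^{-2}\boldsymbol K)$ by $1+\sigma^{-2}s_\ell^2$. Since $s_\ell^2\le\kappa$, concavity gives $\log(1+\sigma^{-2}s_\ell^2)\ge8s_\ell^2/\mathsf C$, and we sum over $\ell$. The same formula shows that $\gamma_i$ is nondecreasing.

\subsection{Proof of the main result}

Throughout, Assumptions \ref{ass:1} and \ref{ass:2} hold, and so does \eqref{eq:par} with $\mathsf A_1=6\vee6r\varphi\vee\psi$.

\begin{lemma}\label{lem:index}
Fix $i\in[m]$. With probability at least $1-2\delta/m$, for all integers $T\ge n\ge1$, we have $\mu_i-v_{i,n}\le\rho_T$ and
\begin{equation}\label{eq:index}
\mu_i\le B_i(n)\le\frac1n\sum_{\ell=1}^nv_{i,\ell}+\frac{\sqrt{\mathsf C\beta_T\gamma_i(n)}+2\rho_T}{\sqrt n}.
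\end{equation}
\end{lemma}

\begin{proof}
We drop the subscript $i$, write $\mathfrak X$ for the action set, and put
\[
d=\bar d_i,\qquad\lambda_n=\log(\mathsf A_1mdn/\delta)\ge1\vee\log n,\qquad W=2dr\sup_{\bz}\|\nabla f(\bz)\|_\infty.
\]
The domain is convex and its points have at most $2d$ coordinates, so
\begin{equation}\label{eq:lip}
|f(\bz)-f(\bz')|\le(W/r)\,\|\bz-\bz'\|_\infty\le W.
\end{equation}
We claim that, for each $n$, each of the following fails with probability at most $e^{-2\lambda_n}$:
\begin{align*}
&\text{(a)}\quad n\mu\le\sum_{\ell\le n}f^*(\bC_\ell)+W\sqrt{n\lambda_n},
&&\text{(b)}\quad f^*(\bC_n)\le U_n+W/n,\\
&\text{(c)}\quad U_n\le f(\bZ_n)+2\sqrt{\beta(n)}\,s_n,
&&\text{(d)}\quad \sum_{\ell\le n}f(\bZ_\ell)\le\sum_{\ell\le n}v_\ell+W\sqrt{n\lambda_n}.
\end{align*}
For (a) and (d), apply (H) conditionally on $f$: the variables $f^*(\bC_\ell)$ and $f(\bZ_\ell)$ lie in $[\min f,\max f]$, and their means given $f$ and the earlier plays are $\mu$ and $v_\ell$. For (c), apply (G) at $\bZ_n$ and note that $e^{-\beta(n)/2}\le e^{-3d\lambda_n}\le n^{-d}e^{-2\lambda_n}$.

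For (b), let $\bX'$ be independent of everything else and uniform on $\mathfrak X$, with respect to volume in the affine hull of $\mathfrak X$. Let $\bx^*$ maximise $f(\cdot,\bC_n)$. The set $\bx^*+(\mathfrak X-\bx^*)/n$ lies in $\mathfrak X$ by convexity and has at least a fraction $n^{-d}$ of its volume. If (b) fails, then $f(\cdot,\bC_n)>U_n$ on this whole set, by \eqref{eq:lip}. Since $U_n\ge\UCB_n(\bX',\bC_n)$, applying (G) at $(\bX',\bC_n)$ gives
\[
n^{-d}\,\mathbb P\big(\text{(b) fails}\big)\le\mathbb P\big(f(\bX',\bC_n)>U_n\big)\le e^{-\beta(n)/2}\le n^{-d}e^{-2\lambda_n}.
\]
This proves the claim.

We have $4\sum_ne^{-2\lambda_n}\le4\sum_n(\delta/(6mn))^2\le\delta/m$. By Assumption~\ref{ass:2}, $W\le2dr\varphi\sqrt{\lambda_1}$ except with probability $\delta/m$. So, with probability at least $1-2\delta/m$, (a)--(d) and the bound $3W\sqrt{\lambda_n}\le\rho(n)$ hold for every $n$.

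On this event, $\mu-v_n\le W\le\rho_T$ by \eqref{eq:lip}. From (a), (b) and $\sum_{\ell\le n}1/\ell\le2\sqrt n$, we get
\[
n\mu\le\sum_{\ell\le n}U_\ell+3W\sqrt{n\lambda_n}\le nB(n).
\]
From (c), (d) and the Cauchy--Schwarz inequality, we get
\[
nB(n)=\sum_{\ell\le n}U_\ell+\rho(n)\sqrt n\le\sum_{\ell\le n}v_\ell+\Big(4n\beta_T\sum_{\ell\le n}s_\ell^2\Big)^{1/2}+2\rho_T\sqrt n,
\]
and (I) finishes the proof.
\end{proof}

The rest of the argument is deterministic.

\begin{proposition}\label{prop:reg}
With probability at least $1-2\delta$, for all $T\in\mathbb N^*$ and all $J$ with $I^*\subseteq J\subseteq[m]$,
\begin{align*}
R_T\le{}&\sqrt{\mathsf CT\beta_T\,(m\bar\gamma_T\wedge|J|\gamma_T)}+2\rho_T\sqrt{|J|T}\\
&+(\mathsf C+4)(\beta_T\gamma_T+\rho_T^2)\sum_{i\notin J}\frac1{\Delta_i}+(m\wedge T)\rho_T+\|\bD\|_1.
\end{align*}
\end{proposition}

\begin{proof}
We work on the event that the conclusion of Lemma~\ref{lem:index} holds for all $m$ arms. In \eqref{eq:reg}, the last play of arm $i$ costs at most $\Delta_i+\rho_T$. At most $m\wedge T$ arms are played, so the last plays together cost at most $\|\bD\|_1+(m\wedge T)\rho_T$.

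Consider the other $n=n_i-1$ plays of an arm with $n_i\ge2$, and put $c_i=\sqrt{\mathsf C\beta_T\gamma_i(n_i)}+2\rho_T$. When this arm was last selected, its index $B_i(n)$ was at least that of an optimal arm, hence at least $\mu^*$ by the left half of \eqref{eq:index}. Using $v_{i,\ell}\le\mu_i$ and the right half of \eqref{eq:index}, we obtain
\begin{equation}\label{eq:chain}
n\Delta_i\;\le\;\sum_{\ell=1}^n(\mu^*-v_{i,\ell})\;\le\;nB_i(n)-\sum_{\ell=1}^nv_{i,\ell}\;\le\;c_i\sqrt n.
\end{equation}
These plays thus cost at most $c_i\sqrt{n_i}$. If $\Delta_i>0$, the two ends of \eqref{eq:chain} give $\sqrt n\le c_i/\Delta_i$, so they also cost at most $c_i^2/\Delta_i$.

Use the first bound for $i\in J$ and the second for $i\notin J$. By the Cauchy--Schwarz inequality,
\[
\sum_{i\in J}c_i\sqrt{n_i}\le\Big(\mathsf CT\beta_T\sum_{i\in J}\gamma_i(n_i)\Big)^{1/2}+2\rho_T\sqrt{|J|T},
\qquad c_i^2\le(\mathsf C+4)(\beta_T\gamma_T+\rho_T^2).
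\]
Finally, $\sum_{i\in J}\gamma_i(n_i)\le m\bar\gamma_T\wedge|J|\gamma_T$.
\end{proof}

\subsection{Proof of Theorem \ref{th:1}}

In Proposition~\ref{prop:reg}, the choice $J=[m]$ gives \eqref{eq:worst}, because $m\wedge T\le\sqrt{mT}$. Now take $J=I^*$, and note that $\sqrt{\mathsf C}\vee2\le\mathsf C+4$. Bounding the minimum $m\bar\gamma_T\wedge|I^*|\gamma_T$ by $m|I^*|\bar\gamma_T$ gives \eqref{eq:inst} with $\mathsf A_3=(\mathsf C+4)\sqrt m$. Bounding it by $|I^*|\gamma_T$ gives the last sentence of the theorem. \qed

\section{Additional theoretical results}\label{app:add}

This section justifies the comment on $\mathsf A_3$ made after Theorem~\ref{th:1}; it is not part of the proof. The point is that adding arms with no information gain lowers $\bar\gamma_T$ without making the best arm easier to learn.

\begin{proposition}
Fix $\mathsf A_1\ge1$ and $\delta=1/200$. There is $a>0$ such that, for all large $m$, the following holds for some instance with $\sigma=\psi=\kappa_i=r_i=r_i'=d_i=d_i'=1$ and $\varphi=2$, and some parameters satisfying \eqref{eq:par}. If \eqref{eq:inst} holds at $T=m^6$ with probability at least $1-2\delta$, then $\mathsf A_3\ge a\sqrt{m/\log m}$.
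\end{proposition}

\begin{proof}
Let all action and context sets be $[0,1]$, with contexts uniform on $\{0,1\}$. For independent standard Gaussian variables $\xi,\xi'$, put $\theta=-\xi'/(4m^2)$ and
\[
f_1(x,c)=\xi(1-c)+\theta xc,\qquad f_2=\dots=f_m=0.
\]
All variances are at most $1$. Moreover $\|\nabla f_1\|_\infty^2\le2(\xi^2+\xi'^2)$, and the right-hand side exceeds $4\log(1/\eta)$ with probability $\eta$. So both assumptions hold. A Gram matrix of $k_1$ at $T$ points has rank at most $2$ and trace at most $T$, whence $\gamma_T\le\log(1+T)$ and $\bar\gamma_T\le\log(1+T)/m$. Take $\rho_i(n)=\mathsf A_1\log(\mathsf A_1mn/\delta)$ and $\beta_i(n)=m^2\vee\rho_i(n)$. For large $m$, we have $\beta_i(n)=m^2$ for all $n\le T$.

Let $S_k\sim\mathcal N(0,k)$ be the sum of the noise variables in the first $k$ plays of arm~1 that have context~$1$. Consider the event
\[
\mathcal E=\big\{\xi,\xi'\in[1,2]\big\}\cap\big\{S_k\ge-m\sqrt k/2\text{ for all }k\le T\big\}.
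\]
Its probability is at least $0.018-Te^{-m^2/8}$, which exceeds $2\delta$ for large $m$. On $\mathcal E$, we have $\mu^*=\mu_1=\xi/2$, $I^*=\{1\}$ and $\Delta_i\in[1/2,1]$ for $i\ge2$. The right-hand side of \eqref{eq:inst} is then at most $\mathsf A_3\cdot O(m^{7/2}\sqrt{\log m})+m$.

We show by induction that, on $\mathcal E$, $\pi_{1,n}(1)=1$ for all $n\le T$. Plays with context $0$ carry no information on $\theta$. If $k$ earlier plays had context $1$, all with action $1$, then the posterior of $\theta$ has precision $p=16m^4+k$ and mean $(k\theta+S_k)/p$. Therefore
\[
\UCB_{1,n}(x,1)=x\,\big(k\theta+S_k+m\sqrt p\big)/p.
\]
Since $k\le m^6$, we have $k\theta\ge-k/(2m^2)\ge-m\sqrt k/2$. The slope is thus at least $m(\sqrt p-\sqrt k)/p>0$, and the maximiser is again $x=1$.

On $\mathcal E$, every play of arm~1 up to time $T$ therefore costs $-\theta/2\ge1/(8m^2)$, and every other play costs at least $1/2$. Hence $R_T\ge m^4/8$. As $\mathbb P(\mathcal E)>2\delta$, inequality \eqref{eq:inst} holds at some point of $\mathcal E$, where it gives $m^4/8\le\mathsf A_3\cdot O(m^{7/2}\sqrt{\log m})+m$. The result follows.
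\end{proof}

\end{document}
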